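\documentclass[10pt,a4paper]{article}

\usepackage[margin=.9in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\uu}{\widehat{u}}
\newcommand{\X}{\widehat{X}}

\title{Approximate stochastic receding horizon control: a short proof of moment stability and a counterexample to invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note revisits the theorem of Bertoli and Bishop on stochastic receding horizon control with a uniformly small controller error. The setting is theirs: Lipschitz dynamics, costs of order $p$, and a regular value function that has a polynomially bounded gradient and is monotone in the horizon. The theorem asserts two moment bounds, almost sure entry into a sublevel set of the value function, and almost sure invariance of that set. The invariance assertion is false, so the theorem cannot be proved in full as stated. In a scalar linear-quadratic example, an arbitrarily small error makes almost every trajectory unbounded. We prove the moment bounds and the entry assertion under the original hypotheses and with the original constants, using one supermartingale. The same argument shows that a small error costs nothing in the guaranteed decay rate, and that the entry time has an exponential moment.
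\end{abstract}

\section{Introduction}

In receding horizon control (RHC) one repeatedly solves an optimal control problem on a window of fixed length and applies only the initial value of the solution. That value is seldom known exactly, so one needs to know whether stability survives an error in it. For nonlinear diffusions this is the subject of Theorem~1 of Bertoli and Bishop \cite{BB}, from which the other stability results of their paper are developed. We refer throughout to the arXiv version of \cite{BB}.

Under the hypotheses of that theorem (the model of Section 2 and Assumptions \ref{A1}--\ref{A3}), this note contributes the following.

\begin{description}[labelindent=0.5\parindent, leftmargin=2.5\parindent]
\item[\ 1] We give a short proof of its moment bounds and of its assertion that the process enters a prescribed sublevel set of the value function. For small errors we obtain the same rate $\lambda$ as for the exact controller, in place of a rate tending to $\lambda$.

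\item[2a] We show by example that its remaining assertion, that the process almost surely stays in this set, is false for both the exact and the approximate controller.

\item[2b] We replace that assertion by a bound on the probability of exit.
\end{description}

The use of the value function $v$ as a Lyapunov function is classical in deterministic RHC \cite{MM}. Wei and Lecchini-Visintini \cite{WL} carried it over to diffusions under the exact controller, and the estimate (\ref{perturbed}) below for a perturbed controller is the first step of the proof in \cite{BB}. These two papers are the closest to ours. Related work treats discrete-time stochastic RHC \cite{CL}, continuous-time schemes that predict with a linearised model \cite{LMZ}, and discrete-time path integral controllers \cite{YK,LNP}. We know of no other proof or correction of the theorem in \cite{BB}. A comparable claim of almost sure invariance, made for stochastic barrier functions, was refuted by So, Clark and Fan \cite{SCF}.

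The argument in \cite{BB} estimates the generator only outside a small ball. It must therefore follow the process through its exits from and returns to the sublevel set, and it derives both moment bounds from the invariance claim. We use instead a drift inequality $\Lh v\leq\lambda(\mu-v)$ that holds inside the ball as well. Obtaining moments and hitting times from such an inequality is a standard method \cite{Zakai,MT,Khas}. What we add is that $\mu$ can be taken \emph{strictly below} the prescribed level, because $v$ has a strict minimum at the origin. This slack absorbs the controller error and also forces entry into the set. No splitting of the trajectory is needed.

Section 2 sets up the control problem. Section 3 contains the proof, the counterexample and the exit bound. Section 4 records a consequence for the Monte Carlo controller of \cite{BB}, and Section 5 concludes. Two auxiliary lemmas are proved in the appendix. No result of \cite{BB} is assumed.

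\section{The Stochastic Receding Horizon Control Problem}

Let $W$ be a standard Wiener process in $\R^d$ with its augmented filtration. Consider the process in $\Rn$ given by
\begin{equation}\label{sde}
dX_t=f(X_t,u_t)\,dt+g(X_t)\,dW_t ,
\end{equation}
where the control takes values in $U\subseteq\R^m$ and
$$
|f(x,u)-f(y,u)|+|g(x)-g(y)|\leq c_1|x-y|,\qquad |f(x,u)-f(x,u')|\leq c_1|u-u'| .
$$
A control is admissible if it is progressively measurable and $\E\int|u_t|^q\,dt<\infty$ on bounded intervals for every $q\geq1$. The costs $\phi$ and $\ell$ are continuous and, for some $p\geq1$, satisfy
$$
c_2|x|^p\leq\phi(x)\leq c_3(1+|x|^p),\qquad c_2(|x|^p+|u|^p)\leq\ell(x,u)\leq c_3(1+|x|^p+|u|^p).
$$
All the constants $c_i$ are positive. We also require $\phi(0)=0$, and that $f(0,\cdot)$ and $\ell(0,\cdot)$ vanish at a common point of $U$. The lower bound on $\ell$ forces this point to be $0$, and so $|f(x,u)|\leq c_1(|x|+|u|)$. These are the modelling hypotheses of \cite{BB}.

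For a fixed horizon $T>0$, the value function is
$$
v(s,x):=\inf_u\,\E\Big[\phi(X_T)+\int_s^T\ell(X_r,u_r)\,dr\Big],\qquad v(x):=v(0,x),
$$
where $X_s=x$ and the infimum is over admissible controls.

\begin{lemma}\label{bounds}
Under the modelling hypotheses there are $c_4,c_5>0$ such that
\begin{equation}\label{growth}
c_4|x|^p\leq v(x)\leq c_5(1+|x|^p),\qquad\forall x\in\Rn .
\end{equation}
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

From now on $c_4,c_5$ are any constants for which (\ref{growth}) holds. Write
$\LL^uw:=f(x,u)^\top\partial_xw+\frac12\tr[gg^\top\partial_{xx}w]$.

\begin{assumption}\label{A1}
The function $v(s,x)$ is $C^1$ in $s$, is $C^2$ in $x$ for $x\neq0$, and there solves the Hamilton-Jacobi-Bellman equation $-\partial_sv=\inf_{u\in U}[\ell(x,u)+\LL^uv]$.
\end{assumption}

\begin{assumption}\label{A2}
We have $\partial_sv(0,x)\geq0$ for all $x$.
\end{assumption}

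As in \cite{BB}, the optimal feedback is taken to exist and to attain this infimum. Its value at $s=0$ is the receding horizon controller $u^*(x)$. The two assumptions give
\begin{equation}\label{exact}
\LL^{u^*(x)}v(x)=-\ell(x,u^*(x))-\partial_sv(0,x)\leq-c_2|x|^p,\qquad x\neq0 .
\end{equation}

\section{Stability in the Presence of Controller Errors}

Fix $\delta>0$ and let $\B_\delta:=\{|x|\leq\delta\}$. The level and the constants used in \cite{BB} are
$$
m_\delta:=\sup_{\B_\delta}v,\qquad\beta:=c_5(1+\delta^{-p}),\qquad\lambda:=c_2/\beta .
$$

\subsection{Moment Bounds and Entry into the Level Set}

Let $\uu_t(x)$ be a feedback with $|\uu_t(x)-u^*(x)|\leq\epsilon$ for all $t$ and $x$. The case $\epsilon=0$ is the exact controller. Let $\X$ solve (\ref{sde}) under $\uu$ with $\X_0=x_0$. As in \cite{BB}, the closed-loop solutions are taken to exist and their control processes to be admissible.

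\begin{assumption}\label{A3}
At every $x\in\Rn$ the function $v$ is differentiable and $|\partial_xv(x)|\leq c_6(1+|x|^p)$.
\end{assumption}

The gradient bound is imposed at every point in \cite{BB} too, and we use differentiability at the origin. No second derivative is assumed there. With $\Lh:=\LL^{\uu_t(x)}$, inequality (\ref{exact}) and the Lipschitz bound in $u$ give
\begin{equation}\label{perturbed}
\Lh v(x)\leq-c_2|x|^p+\epsilon c_1c_6(1+|x|^p),\qquad x\neq0 .
\end{equation}
Also, $v$ is continuous and so attains its minimum by (\ref{growth}). At a minimiser $x\neq0$ we would have $\partial_xv=0$ and $\partial_{xx}v\geq0$, contradicting (\ref{exact}). Hence
\begin{equation}\label{minimum}
v(0)<v(x)\quad\text{for all }x\neq0,\qquad\text{and in particular}\quad v(0)<m_\delta .
\end{equation}

The next lemma is the usual consequence of It\^o's formula. It needs a proof only because $v$ may fail to be $C^2$ at one point.

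\begin{lemma}\label{ito}
Suppose Assumptions \ref{A1}--\ref{A3} and the modelling hypotheses hold. Let $k,b\geq0$ be such that $\Lh v\leq b-kv$ for all $t$ and all $x\neq0$, and $kv\leq b$ near the origin. Then $e^{kt}v(\X_t)-b\int_0^te^{ks}ds$ is a continuous supermartingale.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\begin{theorem}\label{main}
Suppose Assumptions \ref{A1}--\ref{A3} and the modelling hypotheses hold. There is $\overline\epsilon>0$, independent of $x_0$ and $\uu$, such that whenever $0\leq\epsilon\leq\overline\epsilon$:
\begin{itemize}
\item if $x_0\in\{v<m_\delta\}$, then $\E|\X_t|^p\leq m_\delta/c_4$ for all $t\geq0$;
\item if $x_0\notin\{v<m_\delta\}$, then
$$
\E|\X_t|^p\leq\frac1{c_4}\left(\beta e^{-\lambda t}|x_0|^p+m_\delta\right),\qquad\forall t\geq0,
$$
and $\tau:=\inf\{t\geq0:v(\X_t)<m_\delta\}$ satisfies $\E e^{\lambda\tau}<\infty$. In particular $\tau<\infty$ almost surely.
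\end{itemize}
\end{theorem}

\begin{proof}
We first show that, for some $\kappa>0$,
\begin{equation}\label{gap}
\beta|x|^p+m_\delta-v(x)\geq2\kappa(1+|x|^p),\qquad\forall x\in\Rn .
\end{equation}
On the compact set $\B_\delta$ the left side is continuous and positive, since $v\leq m_\delta$ there and $v(0)<m_\delta$. Outside $\B_\delta$ it is, by (\ref{growth}), at least
$$
m_\delta+c_5\Big(\frac{|x|^p}{\delta^p}-1\Big)\geq\min(m_\delta,c_5)\,\frac{|x|^p}{\delta^p}\geq\min(m_\delta,c_5)\,\frac{1+|x|^p}{1+\delta^p}.
$$
This proves (\ref{gap}).

Put $\overline\epsilon:=\lambda\kappa/(c_1c_6)$ and $\mu:=m_\delta-\kappa$. Since $c_2=\lambda\beta$, inequalities (\ref{perturbed}) and (\ref{gap}) give
$$
\Lh v(x)\leq\lambda\big(\kappa(1+|x|^p)-\beta|x|^p\big)\leq\lambda(\mu-v(x)),\qquad x\neq0 .
$$
From (\ref{gap}) we also have $v(0)<\mu$ and $v(x_0)-\mu\leq\beta|x_0|^p$. Lemma \ref{ito}, with $k=\lambda$ and $b=\lambda\mu$, now shows that
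$$
e^{\lambda t}\big(v(\X_t)-\mu\big)\quad\text{is a supermartingale.}
$$
Taking its expectation at time $t$ yields
\begin{equation}\label{moment}
c_4\,\E|\X_t|^p\leq\E v(\X_t)\leq\mu+e^{-\lambda t}\big(v(x_0)-\mu\big).
\end{equation}
The right side is at most $m_\delta$ if $v(x_0)<m_\delta$, and is always at most $m_\delta+\beta e^{-\lambda t}|x_0|^p$. These are the two moment bounds.

If $v(x_0)\geq m_\delta$, then $v(\X_{\tau\wedge t})-\mu\geq\kappa$ by continuity of the paths. Taking the expectation at time $\tau\wedge t$ yields $\kappa\,\E e^{\lambda(\tau\wedge t)}\leq\beta|x_0|^p$. Let $t\to\infty$.
\end{proof}

Theorem \ref{main} contains every itemised assertion of \cite[Theorem 1]{BB} except that the process never exits $\{v<m_\delta\}$. The rate $\theta_\epsilon\in(0,\lambda]$ appearing there may be taken equal to $\lambda$. The pathwise estimate that ends the proof in \cite{BB} bounds $|\X_t|^p$ by a finite random multiple of $e^{-\theta_\epsilon t}$ for $t\leq\tau$. It is immediate from $\tau<\infty$ and continuity of the paths.

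\subsection{Exit from the Level Set}

We now show that the omitted assertion is false, and that enlarging the ball does not repair it.

\begin{proposition}\label{counter}
Let $n=m=d=1$, $U=\R$, $p=2$, and
$$
f(x,u)=u,\qquad g(x)=x,\qquad\ell(x,u)=2x^2+u^2,\qquad\phi(x)=2x^2 .
$$
For every $T>0$ the modelling hypotheses and Assumptions \ref{A1}--\ref{A3} hold, and $\{v<m_\delta\}=(-\delta,\delta)$. Moreover:
\begin{itemize}
\item under $u^*$, the process started at $x_0\in(-\delta,\delta)$ exits this interval with probability $(|x_0|/\delta)^5$;
\item under $\uu=u^*+\epsilon$, for any $\epsilon>0$ and any $x_0$, we have $\limsup_{t\to\infty}\X_t=\infty$ almost surely.
\end{itemize}
\end{proposition}

\begin{proof}
For an admissible control and $X_s=x$, It\^o's formula applied to $2X^2$ gives
$$
\E\Big[2X_T^2+\int_s^T(2X_r^2+u_r^2)\,dr\Big]=2x^2+\E\int_s^T(u_r+2X_r)^2\,dr .
$$
So $v(s,x)=2x^2$ and $u^*(x)=-2x$. The hypotheses hold with $c_1=c_2=1$ and $c_3=c_6=2$. With $Z_t:=W_t-\frac52t$, the closed-loop equation $d\X_t=(\epsilon-2\X_t)\,dt+\X_t\,dW_t$ has the solution
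$$
\X_t=x_0e^{Z_t}+\epsilon\int_0^te^{Z_t-Z_s}\,ds .
$$
All its moments are bounded on bounded intervals, so both controls are admissible.

For $\epsilon=0$, the first claim follows from the classical formula $\PP(\sup_tZ_t\geq a)=e^{-5a}$, $a\geq0$.

For $\epsilon>0$ and integers $j\geq1$, Jensen's inequality gives
$$
\X_j\geq x_0e^{Z_j}+\epsilon e^{G_j},\qquad G_j:=\int_{j-1}^j(Z_j-Z_s)\,ds .
$$
The $G_j$ are independent copies of a nondegenerate Gaussian variable, so $\limsup_jG_j=\infty$ almost surely. Since $e^{Z_j}\to0$ almost surely, the second claim follows.
\end{proof}

The example also locates the gap in \cite{BB}. It is argued there that the first exit time equals the next re-entry time, and it is inferred that no exit occurs. But a diffusion with noise transverse to the boundary crosses it infinitely often immediately after reaching it. The two times then coincide although the process does exit.

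What remains true is an estimate of Kushner's type \cite{Kushner}. For the exact controller and a value function that is $C^2$ everywhere, the conclusions below appear in \cite{WL}.

\begin{proposition}\label{exit}
In the setting of Theorem \ref{main}, with $0\leq\epsilon\leq\overline\epsilon$,
$$
\PP\Big(\sup_{s\leq t}v(\X_s)\geq m_\delta\Big)\leq\frac{v(x_0)+\epsilon c_1c_6t}{m_\delta},\qquad\forall t\geq0 .
$$
If $\epsilon=0$, then almost every trajectory lies in $\{v<m_\delta\}$ from some random time onwards.
\end{proposition}

\begin{proof}
Letting $|x|\to\infty$ in (\ref{gap}) shows that $\kappa\leq\beta$, so $\epsilon c_1c_6\leq c_2$. By (\ref{perturbed}), Lemma \ref{ito} applies with $k=0$ and $b=\epsilon c_1c_6$. Stopping at the earlier of $t$ and the first time that $v(\X_s)\geq m_\delta$ gives the bound.

If $\epsilon=0$, then $v(\X_t)$ is a nonnegative supermartingale, and has an almost sure limit $V\geq v(0)$. In this case (\ref{moment}) is available for every radius $\delta'>0$, so Fatou's lemma gives $\E V\leq\inf_{\delta'>0}m_{\delta'}=v(0)$. Hence $V=v(0)<m_\delta$ almost surely.
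\end{proof}

\section{A Consequence for Monte Carlo Control Approximation}

The condition $g(0)=0$ used in \cite{WL} is deliberately omitted in \cite{BB}. It is, however, implied by the other hypotheses.

\begin{corollary}\label{origin}
Suppose Assumptions \ref{A1}--\ref{A3} and the modelling hypotheses hold, and that, as above, $u^*$ generates an admissible closed-loop solution from $x_0=0$. Then $g(0)=0$.
\end{corollary}

\begin{proof}
For this solution, Lemma \ref{ito} with $k=b=0$ gives $\E v(\X_t)\leq v(0)$. By (\ref{minimum}) and continuity of the paths, $\X\equiv0$ almost surely. Its quadratic variation $t\,g(0)g(0)^\top$ therefore vanishes.
\end{proof}

The stability theorem for the Monte Carlo controller, \cite[Theorem 3]{BB}, keeps these hypotheses and also requires $g(x)$ to have full rank at every $x$. By Corollary \ref{origin} the two requirements are incompatible, so that theorem holds only vacuously.

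\section{Concluding Remarks}

The moment bounds and the entry assertion of \cite[Theorem 1]{BB} follow from the pointwise inequality (\ref{gap}) and a single supermartingale. Almost sure confinement fails, and Proposition \ref{exit} is available in its place.

We have not re-examined the moment bounds of \cite{BB} for Gaussian errors or for sample and hold control. Corollary \ref{origin} shows that a theory covering noise at the origin has to relax the hypotheses, and Assumption \ref{A2} is the natural one to weaken.

\section*{Appendix: Proofs of Lemmas \ref{bounds} and \ref{ito}}

\begin{proof}[Proof of Lemma \ref{bounds}]
We condense the argument of \cite{BB}. The control $u\equiv0$ and the standard estimate $\sup_{t\leq T}\E|X_t|^p\leq C(1+|x|^p)$ for Lipschitz coefficients give the upper bound.

For any admissible control, taking expectations in (\ref{sde}) gives $x=\E[X_T-\int_0^Tf(X_r,u_r)\,dr]$. With $c:=\max(1,c_1)$, H\"older's inequality then yields
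$$
|x|^p\leq c^p\Big(\E\Big[|X_T|+\int_0^T(|X_r|+|u_r|)\,dr\Big]\Big)^p\leq c^p(1+2T)^{p-1}\,\E\Big[|X_T|^p+\int_0^T(|X_r|^p+|u_r|^p)\,dr\Big].
$$
The last expectation is at most $1/c_2$ times the cost of $u$. Taking the infimum gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ito}]
We use a device familiar from removable singularities of elliptic inequalities: subtract a small cone, and flatten the resulting peak. Write $\widehat f:=f(x,\uu_t(x))$. For $0<\eta\leq c_4$ put $\psi(x):=v(x)-\eta|x|$. By (\ref{growth}) we have $\psi\geq-\eta$. Since $|x|$ is convex with unit gradient,
$$
\Lh\psi\leq b-kv+\eta|\widehat f|,\qquad x\neq0 .
$$
As $v$ is differentiable at its minimiser $0$, we have $v(x)=v(0)+o(|x|)$. So there is $r>0$ such that $kv\leq b$ on $\B_r$ and $\psi<v(0)$ on $\B_r\setminus\{0\}$. Choose $z<v(0)$ larger than both $v(0)-\eta$ and $\max_{|x|=r}\psi$. Let $\chi$ be smooth, concave and nondecreasing, equal to the identity on $(-\infty,z]$ and constant near $v(0)$. Define $w:=\chi(\psi)$ on $\B_r$ and $w:=\psi$ elsewhere.

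The function $w$ is constant near the origin and equals $\psi$ near the sphere $|x|=r$, so $w\in C^2(\Rn)$. Also $\psi-\eta\leq w\leq\psi\leq v$. On $\B_r\setminus\{0\}$ concavity gives $\Lh w\leq\chi'(\psi)\Lh\psi$, where $0\leq\chi'\leq1$. Since $b-kv\geq0$ on $\B_r$, it follows that
$$
\Lh w\leq b-kv+\eta|\widehat f|\leq b-kw+\eta|\widehat f|\qquad\text{on all of }\Rn .
$$
By It\^o's formula,
$$
e^{kt}w(\X_t)-\int_0^te^{ks}\big(b+\eta|f(\X_s,\uu_s)|\big)\,ds
$$
is a local supermartingale. We have $w\geq-2c_4$, and $\E\int_0^t|f(\X_s,\uu_s)|\,ds<\infty$ by admissibility. So on each bounded interval this process has an integrable lower bound independent of $\eta$. By the conditional Fatou lemma it is a supermartingale, and so is its pointwise limit as $\eta\to0$ along a sequence. That limit is the process in the statement.
\end{proof}

\end{document}
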